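# Approximation Schemes and Sherali-Adams Bounds for Metric Feedback Arc Set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimum feedback arc set problem when the total weights $w(u,v)+w(v,u)$ form a pseudometric, or satisfy the triangle inequality up to a fixed factor. We give a randomized polynomial-time approximation scheme. Randomized schemes follow for feedback arc set with the directed triangle inequality, for aggregating any number of rankings with ties into a total order, and for one-sided crossing minimization. The best published ratios that we know for these problems are $2$, $3/2$ and $1.4664$.

We also show that, for every sufficiently small fixed $\epsilon$, the Sherali-Adams relaxation of the assignment formulation needs $\Theta(\log n)$ rounds to reach integrality gap $1+\epsilon$ on these instances. Under the randomized Gap Exponential Time Hypothesis, the exponent of the running time must grow with $1/\epsilon$, which is not the case for tournaments.

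**Keywords** Feedback arc set, Sherali-Adams hierarchy, approximation schemes, locally dense instances, rank aggregation, crossing minimization

**Mathematics Subject Classification** 68Q25, 68W20, 68W25

## 1 Introduction

In the minimum feedback arc set problem (Min-FAS), we are given a set $V$ of $n$ vertices and nonnegative arc weights $w(u,v)$. We seek an ordering of $V$ that minimizes the weight of the backward arcs. This is an assignment problem of arity two, and its complement is Maximum Acyclic Subgraph. We write $\omega(u,v)=w(u,v)+w(v,u)$.

In general, Min-FAS has no constant-factor approximation under the Unique Games Conjecture [12]. Dense assignment problems, however, have additive approximation schemes [3]. Yoshida and Zhou [24] derived such schemes from the Sherali-Adams hierarchy. Their framework also covers constraint satisfaction problems (CSPs) whose weights are metric or, more generally, *locally dense* [23]. In this theory, metric weights behave much like dense ones.

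An additive scheme loses an $\epsilon$ fraction of the total weight, so it says little about nearly consistent inputs. Kenyon-Mathieu and Schudy [15] gave a polynomial-time approximation scheme (PTAS) for Min-FAS that loses only an $\epsilon$ fraction of the *optimum*. It requires all values of $\omega$ to lie within a constant factor of each other. We ask whether this stronger guarantee also extends to metric weights.

Local density alone is not enough. Any unweighted digraph becomes dense and locally dense, with the same optimum, if we add $n$ sources with arcs to all the old vertices. Recall that local density with parameter $1/\rho$ is the inequality

$$\omega(u,v)\le \rho\,\mathbf E_z[\omega(u,z)+\omega(z,v)] \tag{1}$$

for a uniformly random vertex $z$. We require (1) for *every* distribution of $z$. Equivalently, $\omega(u,v)\le\rho(\omega(u,z)+\omega(z,v))$ for all $u,v,z$. We call such weights, and such instances, *$\rho$-metric*. Zero distances and arbitrary aspect ratios are allowed.

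### 1.1 LP relaxation hierarchies and relative error

The $\ell$-round Sherali-Adams (SA) relaxation of an assignment problem specifies consistent distributions for the positions of any $\ell$ vertices. The rounding method of [24] conditions on a random sample, after which a typical pair of vertices is almost independent.

For relative error, typical pairs are the wrong target. The cost may be concentrated on a tiny fraction of the pairs, spread over many locations and scales. One must first find the pairs that matter and then sample in many places at once.

### 1.2 Our results

Our main theorem is an approximation scheme for all metric instances.

**Theorem 1 (Informal version of Theorem 6)** *For every fixed $\rho\ge1$, $\rho$-metric Min-FAS has a randomized PTAS.*

The analysis works against SA solutions as well as against true orderings.

**Theorem 2 (Informal version of Theorem 7)** *For fixed $\rho$ and $\epsilon$, the $O(\log n)$-round SA relaxation of $\rho$-metric Min-FAS has integrality gap at most $1+\epsilon$.*

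Tournaments admit a scheme with running time $f(\epsilon)n^{O(1)}$ [15]. We show that metric instances are harder.

**Theorem 3 (Informal version of Theorem 9)** *Let $\epsilon$ be sufficiently small. Even for star metrics $\omega(u,v)=r_u+r_v$, integrality gap $1+\epsilon$ requires $\Omega(\epsilon^{-1}\log n)$ rounds. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), a $(1+\epsilon)$-approximation requires time $n^{\Omega(1/\epsilon)}$.*

#### 1.2.1 New algorithmic guarantees

In *rank aggregation with ties*, each voter supplies a ranking of all candidates, possibly with ties. We seek a total order that reverses as few strict preferences as possible. In *one-sided crossing minimization*, a bipartite graph is drawn on two parallel lines and the order on one line is fixed. We order the other line so as to minimize the number of crossings. This is a basic step in layered graph drawing.

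**Theorem 4 (Informal version of Theorem 8)** *There are randomized PTASs for Min-FAS with the directed triangle inequality, for rank aggregation with ties and any number of voters, for Min-FAS in unweighted multipartite tournaments with any number of parts, and for one-sided crossing minimization.*

### 1.3 Proof overview

Given any ordering $\sigma$, we compute an ordering whose expected cost exceeds the optimum by a small fraction of the cost of $\sigma$. Repeating this gives the PTAS.

The first step confines each vertex to an interval of positions, and then to a constant-size list inside that interval. Some nearly optimal solution respects the lists. Moreover, the pairs with intersecting intervals have total weight at most a constant times the cost of $\sigma$. An additive approximation on those pairs is therefore enough.

The second step solves a CSP on an interval graph with metric weights. Each vertex chooses its position by looking at guessed positions for a constant number of sampled neighbors. All vertices in a phase use the same random priorities to draw their samples. Inequality (1) then implies that the intervals through any one point sample only $O(\log n)$ vertices altogether. Each guess has constantly many values, so dynamic programming finds the best collection of guesses in polynomial time. The algorithm never solves an LP.

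### 1.4 Comparison to previous works

For the directed triangle inequality, the best published ratio that we know is $2$ [2, 26]. For rankings with ties it is $3/2$ [1], and Mathieu and Mauras [19] gave a PTAS for the special case of top-lists. Van Zuylen [25] gave a $4$-approximation for bipartite tournaments. For one-sided crossing minimization, Eades and Wormald [9] obtained ratio $3$, and Nagamochi [20] obtained $1.4664$. Karpinski and Schudy [14] extended [15] in a different direction, to fully dense constraints of higher arity.

Several ingredients have precedents. Lemma 1 is a weighted Diaconis-Graham inequality [7]. Kumar and Vassilvitskii [16] proved an inequality of this kind for metric weights, with a differently defined footrule. Reducing relative error to additive error on a set of undecided pairs resembles preclustering for correlation clustering [5]. Placing vertices in phases against guessed samples is due to Goldreich, Goldwasser and Ron [10]. Lemma 4 bounds a total sensitivity in the sense of Langberg and Schulman [17], and its logarithm arises much as in online row sampling [4].

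DeHaan and Lee [6] gave a PTAS for CSPs on interval graphs by deleting edges to bound the rank-width. Our Theorem 5 allows metric weights and uses a different method. Our lower bound adapts Karp's reduction from Vertex Cover [13].

### 1.5 Organization

Section 2 fixes notation. Section 3 constructs the lists, and Section 4 solves the resulting CSP. Section 5 proves the two upper bounds, using two lemmas whose proofs are in Sections 6 and 7. Section 8 gives the applications and Section 9 the lower bounds.

## 2 Preliminaries

We assume $n\ge2$ and $\rho\ge1$. Logarithms are to base two. We write $\langle s,t\rangle$ for the set of integers between $s$ and $t$ inclusive, in either order.

*Orderings:* An ordering is a bijection $\pi:V\to[n]$. Its cost is
$$\mathrm{cost}(\pi)=\sum_{u\ne v}w(u,v)\,\mathbf 1[\pi(v)<\pi(u)],$$
and $\mathbf{opt}$ is the minimum cost. Weights are rational, and $\omega(u,u)=0$.

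*The relaxation:* Let $X_{u,i}$ be a variable standing for $\mathbf 1[\tau(u)=i]$, with $X_{u,i}^2=X_{u,i}$. An $\ell$-round SA solution is a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most $\ell$. It satisfies $\tilde{\mathbf E}1=1$ and is nonnegative on monomials. For every monomial $Q$ of degree less than $\ell$, every $u$ and every $i$, it also satisfies
$$\sum_{j}\tilde{\mathbf E}[QX_{u,j}]=\sum_{v}\tilde{\mathbf E}[QX_{v,i}]=\tilde{\mathbf E}[Q].$$
This is the relaxation for assignment problems in [24], with the permutation constraints imposed for each partial assignment. The cost is a polynomial of degree two, and $\mathbf{lp}_\ell$ denotes the minimum of $\tilde{\mathbf E}\,\mathrm{cost}(\tau)$.

*Local reasoning:* We write as if $\tau$ were a random ordering, and use only the following two rules.

- **(R1)** Suppose that an inequality holds for every ordering, and that all its terms can be evaluated together using at most $\ell$ adaptive queries to $\tau$ and $\tau^{-1}$. Then it holds under $\tilde{\mathbf E}$.
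- **(R2)** The identities $\sum_jX_{u,j}=\sum_vX_{v,i}=1$ may be multiplied by any function that needs fewer than $\ell$ queries.

Rule (R2) is part of the definition. For (R1), the same constraints show that $\tilde{\mathbf E}$ induces a probability distribution on query transcripts. Every transcript of positive probability is a partial matching, and so extends to an ordering.

A true ordering is an SA solution for every $\ell$. A reader interested only in the algorithm may take $\tau$ to be an optimal ordering and ignore $\tilde{\mathbf E}$.

*Intervals:* For a family $I$ of integer intervals $I_u=[a_u,b_u]$, write $u\sim v$ if $u\neq v$ and $I_u\cap I_v\ne\emptyset$. Put
$$d_u=\sum_{v\sim u}\omega(u,v),\qquad W(I)=\frac12\sum_ud_u .$$

## 3 Confining vertices to short lists

Fix a $\rho$-metric instance and a reference ordering $\sigma$, and let $\Gamma=\mathrm{cost}(\sigma)$. We identify $V$ with $[n]$ so that $\sigma$ is the identity.

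Any map $x:V\to[n]$ defines an ordering, with ties broken by $\sigma$, and $\mathrm{cost}(x)$ is the cost of that ordering. A pair $u<v$ is *inverted* by $x$ if $x_u>x_v$. Let
$$\phi_u(t)=\sum_{z\in\langle u,t\rangle}\omega(u,z),\qquad F(\tau)=\sum_u\phi_u(\tau(u)),\qquad K(\tau)=\sum_{u<v}\omega(u,v)\,\mathbf 1[\tau(u)>\tau(v)].$$
If $\tau$ inverts a pair, then $\sigma$ pays for one of its arcs and $\tau$ pays for the other. Hence $K(\tau)\le\Gamma+\mathrm{cost}(\tau)$, pair by pair. The following lemma is proved in Section 6.

**Lemma 1** *Every SA solution with at least $4\log n+8$ rounds satisfies $\tilde{\mathbf E}F(\tau)\le16\rho\,\tilde{\mathbf E}K(\tau)$.*

For the rest of this section, $\tau$ is such a solution.

### 3.1 From an ordering to intervals

A *window system* is a family of intervals with $u\in I_u\subseteq[n]$. We put $m(I)=\sum_u\sum_{z\in I_u}\omega(u,z)$. Define $x^I_u=\tau(u)$ if $\tau(u)\in I_u$, and $x_u^I=u$ otherwise. In the second case we say that $u$ is *reset*.

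**Lemma 2** *Let $k\ge1$ be an integer and $\kappa=(3k)^k$. From $\sigma$ alone, one can compute $k$ window systems in polynomial time, each satisfying $m(I)\le\kappa\Gamma$ and $W(I)\le5\rho\kappa^2\Gamma$. For every $\tau$, one of them satisfies*
$$\tilde{\mathbf E}\,\mathrm{cost}(x^I)\le\tilde{\mathbf E}\,\mathrm{cost}(\tau)+\frac{36\rho}{k}\big(\Gamma+\tilde{\mathbf E}\,\mathrm{cost}(\tau)\big).$$

*Proof* Let $\beta_u$ be the weight of the arcs at $u$ that are backward in $\sigma$, so that $\sum_u\beta_u=2\Gamma$. Starting with $J_u^0=\{u\}$, define
$$p_u^i=\beta_u+\sum_{v:\,u\in J_v^i}\omega(u,v),\qquad J_u^{i+1}=\{t\in[n]:\phi_u(t)\le kp_u^i\}.$$
Each $J^i$ is a window system, and $J_u^i\subseteq J_u^{i+1}$ by induction.

Let $P_i=\sum_up_u^i=2\Gamma+m(J^i)$. Evaluating $\phi_u$ at the two ends of $J_u^{i+1}$ gives $m(J^{i+1})\le2kP_i$. Thus $P_{i+1}\le3kP_i$, and
$$P_i\le\kappa\Gamma/k\qquad(0\le i<k). \tag{2}$$

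*Trimming.* Fix $i<k$. We shrink $J^i$ to a system $I$ as follows. Scan the positions $t=n,\dots,1$. A vertex $u$ is *available* at $t$ if $u<t$, $t\in J_u^i$, and $u$ has not yet been served. Serve the $\kappa$ available vertices with the largest $p_u^i$, or all of them if there are fewer, and set $b_u=t$ for each. A vertex that is never served gets $b_u=u$. A separate, symmetric scan defines the left ends $a_u$.

Suppose $t\in J^i_u$ and $t>b_u$. Then $u$ was available at $t$ and was passed over. So $p_u^i$ is at most $1/\kappa$ times the total $p^i$-weight served at $t$. Each position is occupied by one vertex under $\tau$, and each vertex is served at most once in each scan. Therefore
$$\tilde{\mathbf E}\sum_up_u^i\,\mathbf 1[\tau(u)\in J_u^i\setminus I_u]\le\frac{2P_i}\kappa\le\frac{2\Gamma}k. \tag{3}$$

*Weight of intersecting pairs.* By (2), $m(I)\le\kappa\Gamma$. Consider $u<v$ with $u\sim v$. The pairs with $v\in I_u$ or $u\in I_v$ have total weight at most $m(I)$. Every other pair satisfies $u<a_v\le b_u<v$. For such a pair, take $z=\lfloor(a_v+b_u)/2\rfloor\in I_u\cap I_v$ and use
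$$\omega(u,v)\le\rho\big(\omega(u,z)+\omega(v,z)\big).$$
Given $u$ and $z$, there are two possible values of $a_v$, and hence at most $2\kappa$ choices of $v$. Likewise, $v$ and $z$ leave at most $2\kappa$ choices of $u$. So $W(I)\le(1+4\rho\kappa)m(I)\le5\rho\kappa^2\Gamma$.

*Cost of resetting.* A pair with no reset vertex is ordered by $x^I$ as by $\tau$. Now suppose $u$ is reset. If $x^I$ does not invert $\{u,v\}$, the cost of this pair is counted in $\beta_u$. If it does, then $v$ is not reset and $u\in\langle v,\tau(v)\rangle\subseteq I_v$. Hence
$$\mathrm{cost}(x^I)\le\mathrm{cost}(\tau)+\sum_{u\text{ reset}}\Big(\beta_u+\sum_{v:\ u\in\langle v,\tau(v)\rangle\subseteq I_v}\omega(u,v)\Big).$$
The bracket is at most $p_u^i$. It is also at most
$$q_u=\beta_u+\sum_{v:\,u\in\langle v,\tau(v)\rangle}\omega(u,v),$$
which does not depend on $i$. Note that $\sum_uq_u=2\Gamma+F(\tau)$. There are three kinds of reset vertices.

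1. Those with $\tau(u)\in J_u^i\setminus I_u$ contribute at most $2\Gamma/k$, by (3).
2. Those with $\tau(u)\notin J_u^{i+1}$ have $p_u^i<\phi_u(\tau(u))/k$. They contribute at most $F(\tau)/k$.
3. A vertex has $\tau(u)\in J_u^{i+1}\setminus J_u^i$ for at most one $i$. On average over $0\le i<k$, these vertices contribute at most $(2\Gamma+F(\tau))/k$.

Inequality (3) uses (R2), and the other estimates are sums of inequalities involving at most two vertices. So for some $i$ the loss is at most $(4\Gamma+2\tilde{\mathbf E}F(\tau))/k$. Lemma 1 completes the proof. ∎

### 3.2 From intervals to lists

**Lemma 3** *Given a window system $I$ and positive integers $g,h$, one can compute in polynomial time lists $L_u\subseteq I_u$ with $a_u\in L_u$ and $|L_u|\le h$, such that the following holds. For every $\tau$, if $y_u$ is $x_u^I$ rounded down to an element of $L_u$, then*
$$\tilde{\mathbf E}\,\mathrm{cost}(y)\le\tilde{\mathbf E}\,\mathrm{cost}(x^I)+\frac{8g}{h}W(I)+\frac{6\rho}{g}m(I).$$

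*Proof* For $u\sim v$, let $\nu_{v,u}$ be the measure that spreads mass $\omega(u,v)$ uniformly over $I_u\cap I_v$ and puts a further mass $\omega(u,v)$ at $b_u+1$. The measure $\nu_v=\sum_{u\sim v}\nu_{v,u}$ has total mass $2d_v$.

Start with $L_v=\{a_v\}$ and scan $I_v$ from left to right. Add the current point whenever the mass accumulated after the last added point exceeds $2d_v/h$. Then $|L_v|\le h$, and every subinterval of $I_v$ that avoids $L_v$ has mass at most $2d_v/h$.

Write $x=x^I$ and $G_v=(y_v,x_v]$, so that $\nu_v(G_v)\le2d_v/h$. Suppose $u$ precedes $v$ under $x$ but follows it under $y$. Then
$$y_v\le y_u\le x_u\le x_v,$$
so $u\sim v$. Also $y_v<x_v$, since otherwise all four values are equal and the tie is broken the same way twice. Put $s=|I_u\cap I_v|$ and $j=\max(1,|x_u-x_v|)$.

If $x_v\notin I_u$, then $b_u+1\in G_v$. If $x_v\in I_u$, then $G_v$ contains at least $j$ points of $I_u\cap I_v$. In both cases, $s\le2gj$ implies $\omega(u,v)\le2g\,\nu_{v,u}(G_v)$. So the changed pairs with $s\le 2gj$ have total weight at most
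$$\sum_v2g\,\nu_v(G_v)\le 8gW(I)/h .$$

It remains to treat pairs with $s>2gj$. Let $f_u(r)$ be the $r$-th largest of the numbers $\omega(u,z)$ for $z\in I_u$, and let $f_u(r)=0$ for $r>|I_u|$. Fewer than $gj$ points $z\in I_u$ have $\omega(u,z)>f_u(gj)$, and the same is true for $v$. Some $z\in I_u\cap I_v$ is therefore of neither kind, which gives
$$\omega(u,v)\le\rho\big(f_u(gj)+f_v(gj)\big).$$
The equality $x_v=t$ forces $v=t$ or $\tau(v)=t$. So, given $x_u$, each value of $j$ arises from at most six vertices $v$. This count is valid under $\tilde{\mathbf E}$ by (R2). Finally, $\sum_{j\ge1}f_u(gj)\le\frac1g\sum_{z\in I_u}\omega(u,z)$, so these pairs have total weight at most $6\rho\,m(I)/g$. ∎

## 4 Rounding on interval graphs with metric weights

Once the vertices are confined to lists, only pairs with intersecting intervals can change their order. This section treats arbitrary constraints on such pairs. Here an $\ell$-round solution means a consistent family of distributions on the assignments to at most $\ell$ variables.

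**Theorem 5** *Let $\omega$ be $\rho$-metric and let $I_u\subseteq[2n]$ be intervals. Let each variable $u$ have a domain $L_u$ of size at most $h$. For each unordered pair $u\sim v$, let $c_{uv}:L_u\times L_v\to[0,\omega(u,v)]$ be a cost function, and let $c$ be the sum of these functions.*

*For $\eta\in(0,1]$, there is a randomized algorithm using $n^{O(\rho^2h\log(2h)/\eta^3)}$ arithmetic operations whose output $y$ satisfies*
$$\mathbf E\,c(y)\le\tilde{\mathbf E}\,c(y^0)+\eta W(I)$$
*for every $\ell$-round solution $y^0$, where $\ell=O_{\rho,h,\eta}(\log n)$. In particular, $\mathbf E\,c(y)\le\min c+\eta W(I)$.*

Write $W=W(I)$. We may assume $W>0$. Put $D_u=d_u+W/n$, so that $\sum_uD_u=3W$. The metric condition enters only through the next lemma, which is proved in Section 7.

**Lemma 4** *For every position $t$, with empty maxima taken to be zero,*
$$\sum_v\ \max_{u:\ t\in I_u,\ u\sim v}\frac{\omega(u,v)}{D_u}\le\Lambda:=24\rho^2\log n .$$

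### 4.1 The algorithm

Set $q=\lceil6/\eta\rceil$, $M=\lceil900h/\eta^2\rceil$ and $B=\lceil 6qM\Lambda\rceil$. For $u\sim v$, let $\lambda_{uv}=\min(1,M\omega(u,v)/D_u)$. Given a sample $S$ of neighbors of $u$ and labels $z$ on $S$, define
$$\mathrm{est}_{u,S}(a;z)=\sum_{v\in S}\frac{c_{uv}(a,z_v)}{\lambda_{uv}}.$$
The *response* of $u$ is the label $a\in L_u$ minimizing this estimate, with ties broken by a fixed rule.

---

**Algorithm 1**

1. Give each vertex $u$ an independent uniform phase $\theta(u)\in[q]$. Draw independent uniform priorities $\xi_{i,v}\in[0,1]$ for $i\in[q]$ and $v\in V$.
2. Let $S_u=\{v\sim u:\xi_{\theta(u),v}<\lambda_{uv}\}$. If $|S_u|>M^2$, replace $S_u$ by $\emptyset$.
3. For each $(i,v)$, split $\bigcup\{I_u:\theta(u)=i,\ v\in S_u\}$ into maximal intervals. For each of these intervals, create a *guess variable* with domain $L_v$. The interval is its *span*.
4. An assignment $z$ to the guess variables defines an assignment $y(z)$ to $V$. For each $v\in S_u$, vertex $u$ reads the guess variable of $(\theta(u),v)$ whose span contains $I_u$. It then takes its response to these labels.
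5. If some position lies in more than $B$ spans, return an arbitrary assignment. Otherwise return $y(z)$ for a $z$ that minimizes $c(y(z))$.

---

**Lemma 5** *Some position lies in more than $B$ spans with probability at most $1/q$. When this does not happen, Step 5 takes $h^{O(B)}\mathrm{poly}(n)$ operations.*

*Proof* A span of $(i,v)$ can contain $t$ only if $\xi_{i,v}$ is less than $M$ times the maximum in Lemma 4. So the number of spans containing $t$ is at most a sum of independent indicators, with mean at most $qM\Lambda\le B/6$. By the Chernoff bound, it exceeds $B$ with probability at most $2^{-B}$. The first claim follows because $2n\cdot2^{-B}\le1/q$.

Charge each pair $u\sim v$ to a position $t\in I_u\cap I_v$. Its cost under $y(z)$ depends only on guess variables whose spans contain $t$. Spans are intervals, so we can minimize by dynamic programming from left to right. The state at $t$ is the assignment to the at most $B$ variables whose spans contain $t$. ∎

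### 4.2 The existence of good guesses

Starting from $y^0$, define $y^1,\dots,y^q$ as follows. If $\theta(u)=i$, then $y_u^i$ is the response of $u$ to the labels $y^{i-1}$ on $S_u$. Otherwise $y_u^i=y_u^{i-1}$. Once the random choices are fixed, each $y_u^i$ depends on at most $M^{2i}$ coordinates of $y^0$. We take $\ell=BM^{2q}$.

**Lemma 6** *Averaged over the phases and priorities, $\tilde{\mathbf E}\,c(y^q)\le\tilde{\mathbf E}\,c(y^0)+15W\sqrt{h/M}+2W/q$.*

*Proof* Fix the phases, an index $i$, and the priorities of the phases before $i$. Let $H_u(a)=\sum_{v\sim u}c_{uv}(a,y_v^{i-1})$. Comparing pair by pair gives
$$c(y^i)-c(y^{i-1})\le\sum_{u:\,\theta(u)=i}\big(H_u(y_u^i)-H_u(y_u^{i-1})\big)+2\sum_{\substack{\{u,v\}:\ u\sim v\\ \theta(u)=\theta(v)=i}}\omega(u,v). \tag{4}$$
Summed over $i$, the last term has expectation $2W/q$.

Fix $u$ in phase $i$. Let $S$ be its sample before the replacement in Step 2, and let $S'$ be an independent copy of $S$. Write $e(a)$ and $e'(a)$ for the corresponding estimates at $y^{i-1}$. The estimate is unbiased, so
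$$H_u(y_u^i)-H_u(y_u^{i-1})=\mathbf E_{S'}\big[e'(y_u^i)-e'(y_u^{i-1})\big].$$

Suppose first that $|S\cup S'|\le M^2$. Then $y_u^i$ minimizes $e$, so the bracket is at most $2\max_a|e'(a)-e(a)|$. Condition on $S\cup S'$ and $S\cap S'$. Each element of $S\triangle S'$ now belongs to $S$ or to $S'$ according to an independent fair coin. Such an element has $\lambda_{uv}<1$, so its term in the estimate is at most $D_u/M$. Summing second moments over the labels $a$, we get
$$\mathbf E\max_a|e'(a)-e(a)|\le\frac{D_u}{M}\sqrt{h\,|S\triangle S'|}.$$
This holds for all values of $y^{i-1}$ on $S\cup S'$, and hence holds under $\tilde{\mathbf E}$. Since $\mathbf E|S|\le M$, this case contributes at most $2D_u\sqrt{2h/M}$.

The event $|S\cup S'|>M^2$ has probability at most $2/M$. On it, we bound the bracket by $Y=\sum_{v\in S'}\omega(u,v)/\lambda_{uv}$, which does not depend on any labels. We have $\mathbf EY^2\le d_u^2+D_u^2/M\le2D_u^2$. By Cauchy-Schwarz, this case contributes at most $2D_u/\sqrt M$.

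The two contributions total at most $5D_u\sqrt{h/M}$. Sum (4) over $i$ and use $\sum_uD_u=3W$. ∎

*Proof (of Theorem 5)* Suppose that no position lies in more than $B$ spans. Call $y_v^{i-1}$ the *honest value* of each guess variable of $(i,v)$. The responses to honest values are exactly $y^q$.

The honest values of the variables whose spans contain $t$ depend on at most $\ell$ coordinates of $y^0$. They therefore have a true joint distribution. The distributions at $t$ and $t+1$ agree on their common variables. Sampling from left to right, conditionally on the common variables, gives a random $z$ with the prescribed distribution at every position.

The cost of each pair depends on the variables at a single position, so $\mathbf E_z\,c(y(z))=\tilde{\mathbf E}\,c(y^q)$. The algorithm does at least this well.

In the remaining case, which has probability at most $1/q$, the output costs at most $W$. By Lemma 6, the expected loss is at most $15W\sqrt{h/M}+3W/q\le\eta W$. Lemma 5 gives the running time. ∎

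## 5 Putting things together

**Lemma 7** *Let $0<\epsilon\le1/2$. Given a $\rho$-metric instance and an ordering $\sigma$, a randomized algorithm using $n^{(\rho/\epsilon)^{O(\rho/\epsilon)}}$ operations finds an ordering $\sigma'$ such that*
$$\mathbf E\,\mathrm{cost}(\sigma')\le\mathbf{lp}_\ell+\frac\epsilon{10}\big(\mathrm{cost}(\sigma)+\mathbf{lp}_\ell\big),$$
*where $\ell=O_{\rho,\epsilon}(\log n)$.*

*Proof* Set
$$k=\lceil900\rho/\epsilon\rceil,\qquad\kappa=(3k)^k,\qquad g=k\kappa,\qquad h=k^2\kappa^3,\qquad\eta=\frac1{k\kappa^2}.$$
For each system of Lemma 2, construct the lists of Lemma 3. A pair with disjoint intervals has the same cost under every choice from the lists. Any other pair has cost in $[0,\omega(u,v)]$. Apply Theorem 5 to these pairs, and return the best of the $k$ resulting orderings.

Let $\tau$ be an optimal $\ell$-round solution, with $\ell$ large enough for Lemma 1 and Theorem 5. Take the system that Lemma 2 provides for $\tau$. The assignment in Lemma 3 is a coordinatewise function of $\tau$, so it is an $\ell$-round solution of the CSP.

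Lemma 3 loses at most $46\rho\Gamma/k$, and Theorem 5 loses at most $5\rho\Gamma/k$. Together with Lemma 2, the total loss is at most $87\rho(\Gamma+\mathbf{lp}_\ell)/k$. ∎

**Theorem 6** *Let $\rho\ge1$ and $0<\epsilon\le1/2$. There is a randomized algorithm for $\rho$-metric Min-FAS that returns, with probability at least $1-2^{-n}$, an ordering of cost at most $(1+\epsilon)\,\mathbf{opt}$. Its running time is $n^{(\rho/\epsilon)^{O(\rho/\epsilon)}}$ times a polynomial in the input length.*

*Proof* Scale the weights to integers, with total $T$. Topological sorting handles the case $\mathbf{opt}=0$, so assume $\mathbf{opt}\ge1$.

Apply Lemma 7 repeatedly, starting from any ordering. Let $e_j$ be the expected excess over $\mathbf{opt}$ after $j$ steps. Since $\mathbf{lp}_\ell\le\mathbf{opt}$,
$$e_{j+1}\le\frac\epsilon{10}(e_j+2\,\mathbf{opt}),\qquad e_0\le T.$$
After $O(\log(T/\epsilon))$ steps, $e_j\le\epsilon\,\mathbf{opt}/2$. By Markov's inequality, the run succeeds with probability at least $1/2$. Return the best of $n$ independent runs. ∎

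**Theorem 7** *For every $\rho\ge1$ and $0<\epsilon\le1/2$, there is a constant $C$ such that every $\rho$-metric instance satisfies $\mathbf{opt}\le(1+\epsilon)\,\mathbf{lp}_\ell$ whenever $\ell\ge C\log n$.*

*Proof* Apply Lemma 7 to an optimal $\sigma$. This gives $(1-\epsilon/10)\,\mathbf{opt}\le(1+\epsilon/10)\,\mathbf{lp}_\ell$. ∎

## 6 Proof of Lemma 1

By symmetry, it suffices to bound the contribution of rightward moves,
$$\sum_{u<v}\omega(u,v)\,\mathbf 1[v\le\tau(u)],$$
by $8\rho K(\tau)$ under $\tilde{\mathbf E}$. The inverted pairs in this sum contribute at most $K(\tau)$. The other pairs satisfy
$$u<v\le\tau(u)<\tau(v).$$
We call such a pair *staggered*, with first member $u$, second member $v$ and *overlap* $s=\tau(u)-v+1$. For each $s$, a vertex is the first member of at most one staggered pair of overlap $s$, and the second member of at most one.

For a staggered pair, let $Z=\{z>v:\tau(z)<\tau(u)\}$. Every $z\in Z$ is inverted with both $u$ and $v$, and we will charge $\omega(u,v)$ to these inversions. Counting the occupants of the positions before $\tau(u)$, by (R2), gives
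$$|Z|=s+\big|\{z<v:\tau(z)>\tau(u)\}\big|. \tag{5}$$
The last set contains every $v'$ for which $(u,v')$ is staggered with overlap greater than $s$. It also contains every $u'$ for which $(u',v)$ is staggered with overlap greater than $s$.

We cannot divide by $|Z|$ under $\tilde{\mathbf E}$, so we use a substitute that needs few queries. Let $L=\lfloor\log n\rfloor$. Choose a vector $\mathbf s=(s_0,\dots,s_L)$ of independent integers, with $s_i$ uniform in $[2^i,2^{i+1})$. Let $A_i(u)$ indicate that $u$ is the first member of a staggered pair of overlap $s_i$. Let $B_i(v)$ indicate that $v$ is the second member of one. Once $\tau(u)$ and $\tau(v)$ are known, each indicator needs one query.

Let $\chi=\chi_{u,v,j}$ indicate that $(u,v)$ is staggered with overlap in $[2^j,2^{j+1})$. Put
$$R_{\mathbf s}=\frac12\sum_{i>j}\big(A_i(u)+B_i(v)\big).$$
For any bits $A_i$, we have $2^j+\sum_{i>j}2^iA_i\ge2^{\,j+\sum_{i>j}A_i}$. When $\chi=1$, identity (5) and the AM-GM inequality therefore give
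$$|Z|\ge\mathbf E_{\mathbf s}\Big[2^j+\frac12\sum_{i>j}2^i\big(A_i(u)+B_i(v)\big)\Big]\ge2^j\,\mathbf E_{\mathbf s}\,2^{R_{\mathbf s}}. \tag{6}$$

Let $\mathbf s'$ be an independent copy of $\mathbf s$. Then
$$\tilde{\mathbf E}\chi\le\mathbf E_{\mathbf s,\mathbf s'}\tilde{\mathbf E}\big[\chi\,2^{R_{\mathbf s'}-R_{\mathbf s}}\big]\le2^{-j}\,\mathbf E_{\mathbf s}\tilde{\mathbf E}\big[\chi\,2^{-R_{\mathbf s}}|Z|\big]. \tag{7}$$
For the first inequality, exchange $\mathbf s$ and $\mathbf s'$ and use $x+1/x\ge2$. For the second, multiply the derivation of (6), written for $\mathbf s'$, by $\chi2^{-R_{\mathbf s}}$. Each step is an instance of (R1) or (R2) with at most $4L+8$ queries.

Multiply (7) by $\omega(u,v)$, and apply term by term the bound
$$\omega(u,v)\,|Z|\le\rho\sum_{z\in Z}\big(\omega(u,z)+\omega(v,z)\big).$$
Now sum over $u$, $v$ and $j$. Consider an inverted pair $v<z$ and the charges it receives with $v$ as second member. We have $\sum_u2^{-j}\chi_{u,v,j}=\mathbf E_{s_j}B_j(v)$, and $s_j$ is independent of the later coordinates of $\mathbf s$. So the coefficient of $\omega(v,z)$ is at most
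$$\rho\,\mathbf E_{\mathbf s}\sum_jB_j(v)\,2^{-\frac12\sum_{i>j}B_i(v)}\le\rho\sum_{r\ge0}2^{-r/2}<3.5\rho .$$
For fixed $\mathbf s$, this bound falls under (R1), even after multiplication by the indicator that $v,z$ are inverted. The same argument applies to charges from first members. The rightward moves thus contribute at most $(1+7\rho)\,\tilde{\mathbf E}K(\tau)\le8\rho\,\tilde{\mathbf E}K(\tau)$. ∎

## 7 Proof of Lemma 4

Fix $t$. List the vertices with $b_v\ge t$ by increasing $a_v$. Separately, list those with $b_v<t$ by decreasing $b_v$. If $t\in I_u$, then the intervals that meet $I_u$ form a prefix of each list. We bound the contribution of one list by $12\rho^2\log n$.

Let $v_1,\dots,v_N$ be the longest such prefix. Define
$$g_j(u)=\frac Wn+\sum_{i\le j}\omega(u,v_i),\qquad G_j=\min_{u\in V}g_j(u).$$
If $t\in I_u$ and $I_{v_j}$ meets $I_u$, then $g_j(u)\le D_u\le W+W/n$. Hence $G_1,\dots,G_N$ is a nondecreasing sequence in $[W/n,(n+1)W/n]$. Split the indices into at most $1+\log(n+1)$ consecutive blocks, in each of which $G_j$ varies by a factor of at most two.

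Take a block with last index $b$, and let $o$ be a vertex attaining $G_b$. For $j$ in the block and any $u$, we have $G_b\le2g_j(u)$. Apply (1) with $z$ uniform on $\{v_1,\dots,v_j\}$:
$$\omega(u,o)\le\frac\rho j\big(g_j(u)+G_b\big)\le\frac{3\rho}{j}\,g_j(u).$$
Since $\omega(u,v_j)\le\rho(\omega(u,o)+\omega(o,v_j))$, it follows that
$$\frac{\omega(u,v_j)}{g_j(u)}\le\frac{3\rho^2}{j}+\frac{2\rho\,\omega(o,v_j)}{G_b}.$$
The right side does not depend on $u$, so it bounds the maximum in the lemma. Its second term sums to at most $2\rho$ over the block. The list therefore contributes at most
$$3\rho^2(1+\ln n)+2\rho\big(1+\log(n+1)\big)\le12\rho^2\log n. \qquad ∎$$

## 8 Vertex multiplicities and applications

**Lemma 8** *Suppose $\omega(u,v)=\mu_u\mu_v\,\delta(u,v)$, where $\delta$ is $\rho$-metric and the $\mu_u$ are positive integers. Then Theorem 6 holds with $n$ replaced by $\sum_u\mu_u$.*

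*Proof* Replace each $u$ by $\mu_u$ copies. Give each arc from a copy of $u$ to a copy of $v\ne u$ the weight $w(u,v)/(\mu_u\mu_v)$. Arcs between copies of the same vertex get weight zero. The new instance is $\rho$-metric.

An ordering of $V$ lifts to an ordering of the copies with the same cost. Conversely, take any ordering of the copies and keep one uniformly random copy of each vertex. The expected cost is unchanged, and the choice can be derandomized by conditional expectations. ∎

**Theorem 8** *Each of the following problems has a randomized PTAS.*

1. *Min-FAS with $w(u,v)\le w(u,z)+w(z,v)$ for all distinct $u,v,z$.*
2. *Aggregation of any number of rankings with ties into a total order.*
3. *Min-FAS in unweighted multipartite tournaments with any number of parts.*
4. *One-sided crossing minimization.*

*Proof* In case 1, adding the inequalities for the two directions shows that $\omega$ is $1$-metric.

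In case 2, let $w(u,v)$ count the voters who strictly prefer $u$ to $v$. Each such voter strictly prefers $u$ to $z$ or $z$ to $v$. So case 1 applies.

In case 3, $\omega(u,v)$ is the indicator that $u$ and $v$ lie in different parts, which is $1$-metric.

In case 4, discard the isolated vertices and let $V$ be the side to be ordered. If $v$ precedes $u$, the number of crossings between their edges is
$$w(u,v)=\big|\{(a,b)\in N(u)\times N(v):a<b\}\big|.$$
Choose an independent uniform neighbor $Y_u$ of each $u$. For $u\ne v$,
$$\omega(u,v)=\deg(u)\deg(v)\Pr[Y_u\ne Y_v].$$
The function $\Pr[Y_u\ne Y_v]$ satisfies the triangle inequality. Apply Lemma 8 with $\mu_u=\deg(u)$. The number of copies is the number of edges. ∎

## 9 Gap instances for star metrics

We encode a bounded-degree Vertex Cover instance on $N$ vertices in a metric instance on about $2^{N/k}$ vertices. Write $\mathrm{vc}(G)$ for the size of a minimum vertex cover of $G$.

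**Lemma 9** *Let $G$ be a graph on $[N]$ with $m$ edges and maximum degree $d$, and let $k\ge1$ be an integer. One can construct a Min-FAS instance with $\omega(u,v)=r_u+r_v$ for $u\neq v$ and with $n\le(d+2)N2^{\lceil N/k\rceil}$, together with a number $T=O_d(kN)$, such that*
$$\mathbf{opt}=T+m+\mathrm{vc}(G).$$
*Moreover, each $U\subseteq[N]$ determines an ordering $\pi_U$ of cost $T+m+|U|+2\,\mathrm{unc}(U)$, where $\mathrm{unc}(U)$ is the number of uncovered edges. The position of each vertex in $\pi_U$ depends on at most two bits of $U$.*

*Proof* Let $\lambda(i)=\lceil i/k\rceil$. The instance consists of classes of vertices, and each class $c$ has a *range* $[\alpha_c,\beta_c]$.

- Each $i\in[N]$ gives two classes $i^-$ and $i^+$, with range $[\lambda(i),\lambda(i)]$.
- Each edge $e=\{i,j\}$ with $i<j$ gives two classes $e$ and $\bar e$, with range $[\lambda(i),\lambda(j)]$.

Class $c$ has $2^{\alpha_c}$ vertices, each with $r_u=2^{-\alpha_c-\beta_c}$. The total weight inside $c$ is at most $2^{\alpha_c-\beta_c}$. The total weight between distinct classes is
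$$\Omega(c,c')=2^{\alpha_{c'}-\beta_c}+2^{\alpha_c-\beta_{c'}}.$$
The *special arcs* between classes are $i^-\to i^+$ for each $i$ and, for each edge $e=\{i,j\}$ with $i<j$,
$$i^+\to e\to i^-,\qquad j^+\to e\to j^-,\qquad i^-\to j^+ .$$
Every special arc joins two classes with $\Omega\ge1$.

If two ranges are disjoint, direct all the weight from the lower class to the higher one. This agrees with any special arc between them. If the ranges meet, give one unit of weight to the special arc, if there is one, and split the rest equally between the two directions. Weight between classes is spread uniformly over the vertex pairs. Weight inside a class is split equally.

Every ordering pays the same amount $T$ for the equally split weight. There are at most $(d+2)N$ classes, and at most $2(d+1)k$ of them share a value of $\alpha$. Hence
$$T\le\sum_c\ \sum_{c':\,\alpha_{c'}\le\beta_c}2^{\alpha_{c'}-\beta_c}=O_d(kN).$$

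*Lower bound.* Take any ordering and choose a random representative of each class. The cost is at least $T$ plus the expected number of backward special arcs among the representatives. Let $U$ be the set of $i$ for which $i^-\to i^+$ is backward.

For each edge, the cycle $e\to i^-\to j^+\to e$ forces a backward arc. If $U$ does not cover $e$, the cycles $i^-\to i^+\to e\to i^-$ and $j^-\to j^+\to e\to j^-$ force two backward arcs at $e$. The number of backward special arcs is thus at least $m+|U|+\mathrm{unc}(U)\ge m+\mathrm{vc}(G)$.

*The ordering $\pi_U$.* Lay out blocks $1,\dots,N$ in order. Block $i$ has a first slot, one slot for each edge at $i$, and a last slot. If $i\in U$, put $i^+$ in the first slot and $i^-$ in the last. Otherwise do the reverse. For $e=\{i,j\}$ with $i<j$, put class $e$ in block $i$ if $i\in U$, and in block $j$ otherwise. Put $\bar e$ in the other slot of that edge. Each class has a fixed internal order.

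The slot sizes do not depend on $U$, so each position depends on at most two bits. Every class lies in a block $i$ with $\lambda(i)$ in its range, so pairs with disjoint ranges cost nothing. There is one backward special arc for each $i\in U$, one for each covered edge, and three for each uncovered edge. This gives the stated cost. ∎

We use two known facts about Vertex Cover. There are constants $d$ and $\gamma>0$ for which both hold.

**(F1)** Under randomized Gap-ETH [8, 18], no randomized $O(2^{\gamma N})$-time algorithm estimates $\mathrm{vc}(G)$ within $\gamma N$ on graphs of degree at most $d$. This follows from the linear-size reductions of [21].

**(F2)** For infinitely many $N$, there is a graph of degree at most $d$ with consistent distributions for $U$ on all sets of at most $\gamma N$ vertices, such that $\tilde{\mathbf E}\,\mathrm{unc}(U)=0$ and $\tilde{\mathbf E}|U|\le\mathrm{vc}(G)-\gamma N$.

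To obtain (F2), take a random 3XOR system of large constant density. With high probability, no assignment satisfies more than $2/3$ of its equations. Yet it has consistent local distributions on all sets of variables up to some linear size, which satisfy every equation they contain [11, 22]. Deleting at most a ninth of the equations makes the number of occurrences of each variable bounded. Create a vertex for each of the four satisfying assignments of each remaining equation, and join conflicting vertices. Let $U$ consist of the vertices that disagree with the local assignment. Then $\tilde{\mathbf E}|U|=3N/4$, whereas $\mathrm{vc}(G)\ge13N/16$.

**Theorem 9** *There are constants $c,\epsilon_0>0$ such that the following hold for every fixed $0<\epsilon<\epsilon_0$, on instances with $\omega(u,v)=r_u+r_v$ for $u\ne v$.*

1. *There are arbitrarily large instances with $\mathbf{opt}>(1+\epsilon)\,\mathbf{lp}_\ell$ for $\ell=\lfloor(c/\epsilon)\log n\rfloor$.*
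2. *Under randomized Gap-ETH, no randomized algorithm finds a $(1+\epsilon)$-approximation in time $O(n^{c/\epsilon})$.*

*Proof* In Lemma 9 we have $\mathbf{opt}=O_d(kN)$. So we can choose $k=\Theta(1/\epsilon)$ with $\epsilon\,\mathbf{opt}<\gamma N$. For large $N$, $\log n\le2N/k$.

For part 1, take a graph from (F2) and substitute $X_{u,i}=\mathbf 1[\pi_U(u)=i]$. Every $U$ gives a true ordering, so the assignment identities hold as polynomial identities in the bits of $U$. A monomial of degree at most $\gamma N/2$ becomes a nonnegative function of at most $\gamma N$ bits. We obtain an SA solution with $\lfloor\gamma N/2\rfloor=\Omega(k\log n)$ rounds. Its value is at most $\mathbf{opt}-\gamma N<(1-\epsilon)\,\mathbf{opt}$.

For part 2, subtract $T+m$ from the cost of a $(1+\epsilon)$-approximate ordering. This estimates $\mathrm{vc}(G)$ within $\gamma N$. The total time is $n^{c/\epsilon+O(1)}=2^{O((c+\epsilon)N)}$, which contradicts (F1) when $c$ and $\epsilon_0$ are small enough. ∎
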